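# Convex Optimisation with Scaled Diagonal Dominance in Almost-Linear Time, without Convex Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a pairwise separable function with a scaled diagonally dominant Hessian and a given scaling vector can be minimised to high accuracy in deterministic almost-linear time. Its components may be non-convex, and only their first derivatives are used. The running time does not depend on the dominance ratio, and no curvature bound is needed. The algorithm reduces the problem to polylogarithmically many minimum-cost flow problems. A separation into convex components always exists, but we prove that finding one takes exponentially more queries than solving the problem. The nearly linear query bound extends to all functions with a diagonally dominant Hessian of bounded row sparsity.

## I. Introduction

We study the cost of solving

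$$\min_x\; F(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_i,x_j), \tag{1}$$

where $(V,E)$ is a graph on $n$ nodes, $m=|V|+|E|$, and the Hessian of $F$ is scaled diagonally dominant with ratio $\lambda$. The function $F$ is then convex, but its components need not be.

This class arises in the analysis of message-passing. Convergence of the min-sum algorithm was proved for quadratic $F$ in [3], [4], and for convex components by Moallemi and Van Roy [2]. Zhang and Fu [1] allowed non-convex components, observing that a search for convex ones might be a difficult task in itself, and they asked for better rates. The error bounds of [1], [2] decay like $\lambda^t$. Message-passing can indeed need of order $1/(1-\lambda)$ iterations (Remark 2).

For quadratic $F$ this cost is avoidable: Spielman and Teng [5] solve symmetric diagonally dominant systems in nearly linear time. The fast methods known for non-quadratic problems all require well-behaved components. Almost-linear time is available for flows with separable convex costs [6], [7], and for sums of submodular set functions of bounded arity by combining [10] with [6]. Sums of convex functions of few variables can be minimised with nearly linearly many queries and polynomial time [8]. Sums of bivariate convex functions with barrier access are treated in time $\tilde O(m+n\sqrt m)$ in [9]. For the class of [1], the only alternatives to message-passing that we know are general-purpose. Gradient methods depend polynomially on the condition number, and cutting-plane methods use $\tilde O(n)$ full gradients and $\tilde O(n^3)$ further operations [11].

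We prove three results.

- Given the scaling vector, problem (1) can be solved to accuracy $\varepsilon$ in time $m^{1+o(1)}\log^{O(1)}(mL/\varepsilon)$, where $L$ bounds the first derivatives (Theorem 2). This holds even for $\lambda=1$, and is a nonlinear counterpart of [5].
- Evaluating a separation into $\varepsilon$-approximately convex components can require $\Omega(\varepsilon^{-1/2})$ queries, even on three nodes (Theorem 3). So Theorem 2 cannot be obtained by first finding such a separation and then applying a method for convex components.
- For bounded row sparsity, nearly linearly many partial derivatives suffice even when $F$ is not pairwise separable (Theorem 4).

Several tools are borrowed. Cutting a displacement into layers is standard in discrete convex analysis [12], and a signed version appears in [13]. Piecewise-linear models at geometric scales are classical in separable optimisation [14]. Doubling the variables to remove signs comes from [15]. Iterating a flow model that captures a fraction of the optimality gap is the strategy of [10]. Our new ingredient is a convex flow model that is built from non-convex components and is unaffected by how univariate terms are shared among them.

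Section II states the problem and the algorithm. Section III gives the main results, and Section IV proves convergence. Section V treats general sparse objectives, and Section VI concludes.

## II. Problem Formulation

### A. Convex Optimisation with Scaled Diagonal Dominance

**Definition 1** (*Pairwise Separation*). An expression (1) over a simple graph is a *pairwise separation* of $F$. It is a *convex separation* if every component is convex. We write $N_i$ for the neighbours of $i$, and set $f_{ji}(x_j,x_i)=f_{ij}(x_i,x_j)$.

**Definition 2** (*Scaled Diagonal Dominance* [2]). Let $0<\lambda\le1$ and let $w$ be a positive vector. A $C^2$ function $F$ is *$(\lambda,w)$-scaled diagonally dominant* if, at every point and for every $i$,

$$\sum_{j\ne i}w_j|\partial_i\partial_jF|\le\lambda w_i\,\partial_i^2F .$$

We call $F$ *dominant* if this holds with $\lambda=1$ and $w=(1,\dots,1)$.

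Suppose that $w$ is given, together with a search box $|x_i-\bar x_i|\le Bw_i$. The substitution $x_i=\bar x_i+Bw_ix_i'$ makes $F$ dominant and turns the box into $X=[-1,1]^n$. We therefore work in the following setting.

**Assumption 1.** On $[-2,2]^n$, the components in (1) are $C^2$, their first partial derivatives are at most $L$ in absolute value, and $F$ is dominant.

Let $x^\star$ minimise $F$ over $X$. This covers the unconstrained problem whenever the box contains a minimiser. Given $0<\varepsilon\le L$, let $\ell$ be the least positive integer with $128\,\ell mL2^{-\ell}\le\varepsilon$, and set

$$h=2^{-\ell},\qquad \eta=Lh .$$

Thus $\ell=O(\log(2mL/\varepsilon))$. A *query* returns one first partial derivative of one component at one point, as a multiple of $\eta$ with error at most $\eta$. It counts as one operation.

Dominant functions are convex. They also have the following monotonicity property for $\sigma=\pm1$:

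$$\sigma(q_i-z_i)\ge|q_j-z_j|\ \ \forall j\in N_i\cup\{i\}\quad\Longrightarrow\quad\sigma\partial_iF(q)\ge\sigma\partial_iF(z). \tag{2}$$

Indeed, the derivative of $\sigma\partial_iF$ along the segment from $z$ to $q$ is nonnegative by dominance.

### B. The Flow Algorithm

Fix a point $x\in X\cap h\mathbb Z^n$ and one of the $\ell$ scales $R\in\{h,2h,4h,\dots,1/2\}$. In the formulas for the model, the arguments of all functions are displacements from $x$. Let

$$T=\{\pm(R-o):\ o\in\{h,2h,4h,\dots,R\}\}.$$

Note that $0\in T$. The model is built in three steps.

*Slopes.* Take an edge $e=(i,j)$ and write $f=f_{ij}$. For each of the eight directions $d\in\{0,\pm1\}^2\setminus\{0\}$ and each $u\in[0,R]$, define

$$\begin{aligned}
a_{(\sigma,0)}(u)&=\min\{\sigma\partial_1f(\sigma R,t):\ t\in T,\ |t|\le R-u\},\\
a_{(0,\sigma)}(u)&=\min\{\sigma\partial_2f(t,\sigma R):\ t\in T,\ |t|\le R-u\},\\
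a_d(u)&=d\cdot\nabla f(Rd)\qquad\text{for } d\in\{\pm1\}^2 .
\end{aligned}\tag{3}$$

We call the first four directions *axial* and the others *diagonal*. Each $a_d$ is a nondecreasing step function with at most $\ell$ pieces. We use the conventions $a_0=0$ and $a_{2d}=2a_d$. For a node $i$, set $a_i^\sigma=\sigma f_i'(\sigma R)$.

*Transfers.* Two directions *conflict* in coordinate $k$ if $d_kd_k'=-1$. Define

$$\alpha_{ij}=\tfrac12\min\,\big[a_d(u)+a_{d'}(u)-a_{d+d'}(u)\big], \tag{4}$$

where the minimum is over $u\in[0,R]$ and over pairs $d,d'$ that conflict in the first coordinate only. Define $\alpha_{ji}$ in the same way for the second coordinate. Now set

$$b_d=a_d-\alpha_{ij}|d_1|-\alpha_{ji}|d_2|,\qquad b_i^\sigma=a_i^\sigma+\sum_{j\in N_i}\alpha_{ij}. \tag{5}$$

By construction,

$$b_d(u)+b_{d'}(u)\ge b_{d+d'}(u)\quad\text{if } d,d' \text{ conflict in exactly one coordinate.} \tag{6}$$

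*Model.* Let $B_d(u)=\int_0^ub_d$ and $D=\{(1,0),(0,1),(1,1),(1,-1)\}$. For $d\in D$, let $\psi_{e,d}(v)$ equal $B_d(v)$ for $v\ge0$ and $B_{-d}(-v)$ for $v\le0$. Let $\psi_i(y)=b_i^{\operatorname{sgn}y}|y|$. The model is

$$\Phi_R(y,v)=\sum_{i\in V}\psi_i(y_i)+\sum_{e\in E}\sum_{d\in D}\psi_{e,d}(v_{e,d}). \tag{7}$$

A pair $(y,v)$ is *feasible* if all its entries lie in $[-R,R]$, $x+y\in X$, and

$$\sum_{d\in D}v_{e,d}\,d=(y_i,y_j)\quad\text{for every } e=(i,j). \tag{8}$$

The algorithm evaluates (3)–(5) on the answers to its queries, and then adds $(1+3|N_i|)\eta$ to both $b_i^{+}$ and $b_i^{-}$. We denote the resulting model by $\hat\Phi_R$.

**Algorithm 1.** Start at $x^{(0)}=0$. Given $x^{(t)}$:

1. Build $\hat\Phi_R$ at $x^{(t)}$ for every scale $R$.
2. Find the scale $R$ and feasible pair $(y,v)$ that minimise $\hat\Phi_R(y,v)$.
3. Obtain $x^{(t+1)}$ by rounding $x^{(t)}+y/8$ to a nearest point of $h\mathbb Z^n$.

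## III. Main Results

### A. Well-Posedness of the Flow Algorithm

Since the components may be non-convex, we must first show that Step 2 is tractable.

**Theorem 1.** *Under Assumption 1, the following hold.*

- **P1:** *On $[-2,2]^n$, $F$ has a convex separation $\{g_i,g_{ij}\}$ in which every $g_{ij}$ is dominant.*
- **P2:** *The separations $\{f_i,f_{ij}\}$ and $\{g_i,g_{ij}\}$ give the same function $\Phi_R$ on the feasible set.*
- **P3:** *Every term $\psi$ of $\Phi_R$ and of $\hat\Phi_R$ is convex, and $|\hat\Phi_R-\Phi_R|\le22m\eta$ on the feasible set.*
- **P4:** *$\hat\Phi_R$ can be minimised exactly by two minimum-cost flow computations, each with $O(m\ell)$ arcs and integer data of $O(\ell)$ bits.*

*Proof.* **P1.** For each ordered pair of neighbours, choose $\phi_{ij}$ with

$$\phi_{ij}''(s)=\min_{|t|\le2}\big[\partial_1^2f_{ij}(s,t)-|\partial_1\partial_2f_{ij}(s,t)|\big].$$

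The right side is continuous in $s$. Put

$$g_{ij}=f_{ij}-\phi_{ij}(x_i)-\phi_{ji}(x_j),\qquad g_i=f_i+\sum_{j\in N_i}\phi_{ij}.$$

Then $g_{ij}$ is dominant. Take a point with $x_i=s$ at which each neighbour $x_j$ attains the minimum defining $\phi_{ij}''(s)$. At this point, $g_i''(s)=\partial_i^2F-\sum_{j\in N_i}|\partial_i\partial_jF|\ge0$.

**P2.** It suffices to consider adding a function $\phi(x_i)$ to $f_{ij}$ and subtracting it from $f_i$. Let

$$\kappa=\tfrac12\big(\phi'(R)-\phi'(-R)\big),\qquad\beta=\tfrac12\big(\phi'(R)+\phi'(-R)\big).$$

Then $a_d$ increases by $\kappa|d_1|+\beta d_1$, and $a_i^\sigma$ decreases by $\kappa+\beta\sigma$. By (4), $\alpha_{ij}$ increases by $\kappa$ and $\alpha_{ji}$ is unchanged. Hence $b_d$ increases by $\beta d_1$ and $b_i^\sigma$ decreases by $\beta\sigma$. By (8), the edge terms gain $\beta y_i$, and the node term loses the same amount.

**P3.** Each $b_d$ is nondecreasing, so $\psi_{e,d}$ is convex if $b_d+b_{-d}\ge0$. For axial $d$ this is (6). For $d=(1,1)$, add the two instances

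$$b_{(1,1)}+b_{(-1,0)}\ge b_{(0,1)},\qquad b_{(-1,-1)}+b_{(0,1)}\ge b_{(-1,0)}$$

of (6). The direction $(1,-1)$ is symmetric. This argument also applies to the computed slopes.

The term $\psi_i$ is convex if $b_i^++b_i^-\ge0$. The proof of P2 shows that this sum is the same for both separations, so we compute it from $\{g_i,g_{ij}\}$:

$$b_i^++b_i^-=g_i'(R)-g_i'(-R)+2\sum_{j\in N_i}\alpha_{ij}.$$

It remains to show that $\alpha_{ij}\ge0$ for a dominant edge function $g$. Up to reflections, there are three cases in (4). We use the fact that $(\partial_1+\partial_2)g$ is nondecreasing, and $(\partial_2-\partial_1)g$ is nonincreasing, in the first argument.

(a) Let $d=(1,0)$ and $d'=(-1,0)$. By (2), $\partial_1g(R,t)\ge\partial_1g(-R,t')$ for all $t,t'\in T$. Hence $a_d+a_{d'}\ge0$.

(b) Let $d=(1,1)$ and $d'=(-1,1)$. For every $t\in T$,

$$a_d+a_{d'}\ge(\partial_1+\partial_2)g(t,R)+(\partial_2-\partial_1)g(t,R)=2\partial_2g(t,R).$$

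Hence $a_d+a_{d'}\ge2a_{(0,1)}(u)$.

(c) Let $d=(1,1)$ and $d'=(-1,0)$. Choose $t$ attaining $a_{d'}(u)=-\partial_1g(-R,t)$. The displacement from $(-R,t)$ to $(-t,R)$ is $(R-t,R-t)$, so (2) gives $a_{d'}(u)\ge-\partial_1g(-t,R)$. Also $a_d\ge(\partial_1+\partial_2)g(-t,R)$. Since $-t$ is admissible in (3), adding these gives

$$a_d+a_{d'}(u)\ge\partial_2g(-t,R)\ge a_{(0,1)}(u).$$

Thus every $\psi_i$ is convex.

The computed $a_d$ have error at most $\eta$ for axial $d$ and $2\eta$ for diagonal $d$. So the error is at most $3\eta$ in each $\alpha_{ij}$, $8\eta$ in each $b_d$, and $(1+3|N_i|)\eta$ in each $b_i^\sigma$. After the final addition, the computed node slopes are at least the exact ones, which preserves convexity. All variables are at most $1/2$ in absolute value. The total error is therefore at most $(n+6|E|)\eta+16|E|\eta\le22m\eta$.

**P4.** For $e=(i,j)$, introduce $p_e=y_i-v_{e,(1,0)}$ and $q_e=y_j-v_{e,(0,1)}$. Constraint (8) then says that $v_{e,(1,\pm1)}=(p_e\pm q_e)/2$. In the variables $z=(y,p,q)$, every term has the form $\psi(z_a)$, $\psi(z_a-z_b)$ or $\psi(z_a+z_b)$. Here $\psi$ is convex and piecewise linear on an interval, and we set it to $+\infty$ outside that interval.

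As in [15], replace these terms respectively by

$$\begin{gathered}
\psi(z_a^+-z_0)+\psi(z_0-z_a^-),\\
\psi(z_a^+-z_b^+)+\psi(z_b^--z_a^-),\\
\psi(z_a^+-z_b^-)+\psi(z_b^+-z_a^-).
\end{gathered}$$

Setting $z^\pm=\pm z$ and $z_0=0$ gives twice the old value. Conversely, by convexity, $z=(z^+-z^-)/2$ has at most half the new value. So it suffices to solve the new problem.

Call its variables $\pi$. Up to a constant, its objective is a linear combination of differences plus $O(m\ell)$ terms $\kappa\max(0,\pi_a-\pi_b-\gamma)$ with $0\le\kappa\le\infty$. It is feasible and bounded below. It is the linear programming dual of a minimum-cost flow problem, in which each such term gives an arc $b\to a$ of capacity $\kappa$ and cost $\gamma$, and the linear part gives the demands [17].

Costs are multiples of $h$, and finite capacities and demands are multiples of $\eta/4$. Infinite capacities can be replaced by the sum of all finite capacities and absolute demands. Since $m\le2^\ell$, the rescaled data are integers of $O(\ell)$ bits.

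Given an optimal flow, an optimal $\pi$ consists of the distances in its residual network, with the infinite capacities restored, from an added source joined to all nodes. To find them, send one unit from that source to every node at minimum cost, without capacity limits. This second flow uses only shortest-path arcs and reaches every node. A graph search of its support gives the distances. ∎

**Remark 1.** Zhang and Fu [1] suggest that the equivalence between scaled diagonal dominance and convex separability may extend beyond quadratics. P1 proves one direction on bounded boxes. The other direction fails. For large $K$, the function $x_1^2+x_2^2+K\sqrt{1+x_1^2+x_2^2}$ requires $w_1<w_2$ at $(1,3)$ and $w_2<w_1$ at $(3,1)$.

### B. Convergence Properties of the Flow Algorithm

We use the following result [7, Theorem 1.1]. On a network with $M$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$, an exact minimum-cost flow can be computed deterministically in time $M^{1+o(1)}\log U\log C$.

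Our main result is proved in Section IV.

**Theorem 2.** *Under Assumption 1, the iterates of Algorithm 1 lie in $X$ and satisfy*

$$F(x^{(t)})-F(x^\star)\le\Big(1-\frac1{16\ell}\Big)^t\big(F(x^{(0)})-F(x^\star)\big)+112\,\ell m\eta. \tag{9}$$

*After $16\ell^2$ iterations the error is at most $\varepsilon$. These iterations use $O(m\ell^4)$ queries and $32\ell^3$ minimum-cost flow computations with $O(m\ell)$ arcs each. The algorithm is deterministic and runs in time*

$$m^{1+o(1)}\log^{O(1)}(2mL/\varepsilon).$$

**Remark 2.** Suppose that, in the normalised variables, $\lambda<1$ and $\partial_i^2F\ge c>0$. Then $F$ is $(1-\lambda)c$-strongly convex, and the output satisfies $\|x-x^\star\|_2^2\le2\varepsilon/((1-\lambda)c)$. The cost of reaching a given distance from $x^\star$ is thus polylogarithmic in $1/(1-\lambda)$.

For message-passing this cost can be linear in $1/(1-\lambda)$. On four nodes, take $F=\frac12\sum_ix_i^2-\frac\lambda3\sum_{i<j}x_ix_j$, so that $x^\star=0$, and use the initial messages $f_{ji}(\cdot,1)$. The estimate at time $t$ is the root value of the minimiser on the depth-$t$ 3-regular tree with leaves fixed to 1. This value is $\mathbb E\lambda^\tau$, where $\tau$ is the time a simple random walk from the root takes to reach depth $t$. The depth has drift at least $1/3$, so $\mathbb E\tau\le3t$. By Jensen's inequality, the error is at least $\lambda^{3t}$.

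**Remark 3.** There is also a reduction in the opposite direction. Take the dual objective of an integer minimum-cost flow problem, replace $\max(0,s)$ by $(s+\sqrt{s^2+\gamma^2})/2$, and add $\gamma\|\pi\|^2$. The result is pairwise separable and dominant. For $\gamma$ inverse polynomial in the size and magnitude of the data, an approximate minimum determines the integer optimal value. So the two problems have the same complexity up to polylogarithmic factors. The near-linear-time flow algorithm announced in [16] can be used in place of [7], with its own guarantees.

### C. The Cost of Finding Convex Components

Algorithm 1 never computes the separation in P1. We now show that it could not afford to.

A *separation procedure* is a deterministic algorithm that, given a node or an edge and a point, returns the value there of a new component $\tilde f_i$ or $\tilde f_{ij}$. The new components must sum to $F$ on $X$. The procedure is *$\varepsilon$-accurate* if each of them is uniformly within $\varepsilon$ of a convex function. We allow its queries to return exact values and all derivatives of the given components.

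**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\lambda\le1$. Consider the instances on the path $1$–$2$–$3$ that satisfy Assumption 1 with $L=2$ and are $(\lambda,(1,1,1))$-scaled diagonally dominant. Any separation procedure that is $\varepsilon$-accurate on all of them makes at least $c_0\lambda\varepsilon^{-1/2}-1$ queries in some evaluation.*

*Proof.* Fix a smooth $\omega:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\omega(0)=1$. Let $r=\sqrt{30\varepsilon}$ and $A=C/\lambda$, where $C=\max(1,4\|\omega'\|_\infty,\|\omega''\|_\infty)$. Suppose that every evaluation uses at most $q$ queries, with $6q+1\le1/(Ar)$. We derive a contradiction.

Let $\Delta\varphi=\varphi(r)-2\varphi(0)+\varphi(-r)$, acting on the variable $x_2$. Any function within $\varepsilon$ of a convex function has $\Delta\varphi\ge-4\varepsilon$. On every instance,

$$\Delta\tilde f_{12}(x_1,\cdot)=\Delta F(x_1,\cdot,0)-\Delta\tilde f_2-\Delta\tilde f_{23}(\cdot,0). \tag{10}$$

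First take $f_i=x_i^2/2$ and $f_{12}=f_{23}=0$. Then (10) does not depend on $x_1$, and $\Delta\tilde f_{12}+\Delta\tilde f_{23}\le r^2+4\varepsilon$. After exchanging nodes 1 and 3 if necessary, $\Delta\tilde f_{12}\le r^2/2+2\varepsilon$.

The last two terms of (10) come from six evaluations, and hence from at most $6q$ queries. Some interval $(s-Ar,s+Ar)\subset[-1,1]$ contains no first coordinate of any of these queries to $f_{12}$. Now change $f_{12}$ to

$$f_{12}(x_1,x_2)=\tfrac45r^2\,\omega\Big(\frac{x_1-s}{Ar}\Big)\cos\frac{x_2}r.$$

The diagonal entries of the Hessian of $F$ are at least $1/5$, and the off-diagonal entries are at most $\lambda/5$ in absolute value. The new instance is therefore admissible.

The six evaluations receive the same answers as before, so they return the same values. Since $\frac45(2\cos1-2)<-0.73$, equation (10) gives

$$\Delta\tilde f_{12}(s,\cdot)\le r^2/2+2\varepsilon-0.73r^2<-4\varepsilon,$$

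a contradiction. ∎

By Theorem 2, the same instances can be minimised to accuracy $\varepsilon$ with $O(\log^4(1/\varepsilon))$ queries.

## IV. Proof of Theorem 2

We need two inequalities. The first shows that a decrease in the model gives a decrease in $F$. The second shows that the model decreases substantially at some scale.

By P2, we may compute $\Phi_R$ from the separation $\{g_i,g_{ij}\}$, and we do so throughout this section. Arguments are displacements from the current point, and we subtract constants so that $g_i(0)=g_{ij}(0,0)=0$. Write $A_d(u)=\int_0^ua_d$. By (5),

$$\Phi_R(y,v)=\sum_ia_i^{\operatorname{sgn}y_i}|y_i|+\sum_{e}C_e,\qquad C_e=\alpha_{ij}|y_i|+\alpha_{ji}|y_j|+\sum_{d\in D}\psi_{e,d}(v_{e,d}). \tag{11}$$

Suppose that $(y_i,y_j)=\sum_ku_kd^k$, where $0\le u_k\le R$ and no two directions conflict. Then $\sum_ku_k|d^k_1|=|y_i|$ and $\sum_ku_k|d^k_2|=|y_j|$. Hence

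$$\alpha_{ij}|y_i|+\alpha_{ji}|y_j|+\sum_kB_{d^k}(u_k)=\sum_kA_{d^k}(u_k). \tag{12}$$

### A. Removing Conflicts

**Lemma 1.** *Every feasible pair satisfies $F(y/8)-F(0)\le\Phi_R(y,v)/8$.*

*Proof.* Fix an edge, with component $g$. By (8), $(y_i,y_j)$ is a sum of at most four terms $ud$ with $0<u\le R$. Assign the cost $B_d(u)$ to such a term.

Suppose that $ud$ and $u'd'$ conflict in exactly one coordinate, with $u\le u'$. We *merge* them by replacing them with

$$(u'-u)d'\qquad\text{and}\qquad u(d+d').$$

Zero terms are dropped. If $d+d'$ is twice an axial direction, the second term is written as two axial terms of length $u$.

Merging preserves the sum and keeps all lengths at most $R$. It does not increase the cost. Indeed, $B_{d'}(u')\ge B_{d'}(u'-u)+B_{d'}(u)$ because $b_{d'}$ is nondecreasing, and integrating (6) over $[0,u]$ bounds the cost of the other new terms.

We remove all conflicts in three stages.

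1. If there are two diagonal terms, they are not parallel and so conflict in exactly one coordinate. Merge them. At most five terms remain, and at most one is diagonal.
2. While the diagonal term conflicts with an axial term, merge the two. Either the diagonal term disappears, or the axial term is replaced by one that does not conflict with it. So this stage ends, and it does not increase the number of terms.
3. Merge opposite axial terms until none remain. Each merge reduces the number of terms and creates no new direction.

We obtain at most five terms $u_kd^k$ without conflicts. By (12), $C_e\ge\sum_kA_{d^k}(u_k)$.

Next, $a_d(u)\ge d\cdot\nabla g(ud)$ for every $d$ and $u$. For diagonal $d$ this follows from convexity. For axial $d$ it follows from (2), because $|t|\le R-u$ in (3). Thus $A_d(u)\ge g(ud)$. Padding the list with zeros to eight terms and using convexity gives

$$C_e\ge\sum_kg(u_kd^k)\ge8\,g(y_i/8,y_j/8).$$

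For a node, convexity and $|y_i|\le R$ give $a_i^{\operatorname{sgn}y_i}|y_i|\ge g_i(y_i)\ge8g_i(y_i/8)$. Summing in (11) proves the lemma. ∎

### B. Layers of a Displacement

For a vector or scalar $\delta$, let $[\delta]_\rho$ denote its coordinatewise projection onto $[-\rho,\rho]$. Let $\Phi_R^\star$ be the minimum of $\Phi_R$ over feasible pairs.

**Lemma 2.** *If $x+\delta\in X$, then for every scale $R$,*

$$F([\delta]_{4R})-F([\delta]_{2R})\ge2\Phi_R^\star-2m\eta.$$

*Proof.* Let $y=([\delta]_{4R}-[\delta]_{2R})/2$. Then $|y_i|\le R$, and $y_i$ lies between $0$ and $\delta_i$, so $x+y\in X$. For a node, convexity gives

$$g_i([\delta_i]_{4R})-g_i([\delta_i]_{2R})\ge2a_i^{\operatorname{sgn}y_i}|y_i|. \tag{13}$$

Take an edge $(i,j)$, with component $g$. The construction is symmetric under reflections and under exchange of the two coordinates, so assume that $\delta_i\ge\delta_j\ge0$. Choose $v$ according to

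$$(y_i,y_j)=y_j(1,1)+(y_i-y_j)(1,0).$$

This choice is feasible, and (12) gives $C_e=y_ja_{(1,1)}+A_{(1,0)}(y_i-y_j)$.

Follow the point $([\delta_i]_\rho,[\delta_j]_\rho)$ as $\rho$ increases from $2R$ to $4R$. It moves along the diagonal, then horizontally, and then stops. Any of these phases may be empty.

The diagonal phase has duration $2y_j$. During it the point is $(\rho,\rho)$ with $\rho\ge R$. By convexity, $g$ changes at rate at least $a_{(1,1)}$.

In the horizontal phase, write $\rho=2R+2y_j+2u$ with $0<u<y_i-y_j$. The point is $(\rho,\delta_j)$, and $\rho-\delta_j\ge2u$. For any $0\le o\le\min(2u,R)$,

$$\delta_j-(R-o)\le\rho-R,\qquad(R-o)-\delta_j\le R\le\rho-R.$$

Hence (2) gives

$$\partial_1g(\rho,\delta_j)\ge\partial_1g(R,R-o). \tag{14}$$

If $u\ge h/2$, choose $o\in\{h,2h,4h,\dots,R\}$ with $u\le o\le2u$. Then $t=R-o$ is admissible in (3), so the right side of (14) is at least $a_{(1,0)}(u)$.

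If $u<h/2$, choose $o=0$. The functions $\partial_1g(R,\cdot)$ and $\partial_1f_{ij}(R,\cdot)$ differ by a constant, so

$$\partial_1g(R,R)\ge\partial_1g(R,0)-2L\ge a_{(1,0)}(u)-2L.$$

Integrating with $d\rho=2\,du$ shows that $g$ changes by at least $2C_e-2Lh$ over the whole layer. Summing over edges and adding (13) proves the lemma. ∎

### C. Convergence Analysis

*Proof of Theorem 2.* The point $x+y/8$ lies in $X$, and rounding keeps it there because $\pm1\in h\mathbb Z$.

Consider one iteration. Let $\Gamma$ be the current optimality gap and let $\delta=x^\star-x$, so that $\|\delta\|_\infty\le2$. Sum Lemma 2 over the $\ell$ scales. The left sides telescope to $F(\delta)-F([\delta]_{2h})$. Since $F$ is $2mL$-Lipschitz in the maximum norm, this is at most $-\Gamma+4m\eta$. Therefore

$$\min_R\Phi_R^\star\le-\frac\Gamma{2\ell}+3m\eta.$$

By P3, the scale and pair chosen in Step 2 satisfy $\Phi_R(y,v)\le-\Gamma/(2\ell)+47m\eta$. Rounding changes $F$ by at most $m\eta$. By Lemma 1, the next gap is at most

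$$\Big(1-\frac1{16\ell}\Big)\Gamma+7m\eta.$$

Iterating gives (9). The initial gap is at most $2mL$, so after $16\ell^2$ iterations the error is at most

$$2mLe^{-\ell}+112\,\ell m\eta\le128\,\ell mL2^{-\ell}\le\varepsilon.$$

Each iteration builds $\ell$ models. Each model takes $O(m\ell)$ queries and, by P4, two flow computations. The running time follows from [7]. ∎

## V. Objectives without a Pairwise Separation

Property (2) and the layer argument do not require components. They give a query bound for every sparse dominant function. Here a query returns the exact value of one partial derivative of $F$.

**Theorem 4.** *Let $F$ be dominant on $[-2,2]^n$ with $|\partial_iF|\le L$. Suppose that $\partial_iF$ depends only on $x_i$ and on a known set $N_i$ of at most $k$ other variables. Let $\ell\ge1$ be an integer with $6\ell n(k+1)L2^{-\ell}\le\varepsilon$. Then an $\varepsilon$-minimiser of $F$ over $X$ can be determined from at most $8n\ell^3(2\ell+1)^k$ queries, made in $4\ell^2$ batches.*

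*Proof.* Let $h=2^{-\ell}$, and again use displacements from the current point. For $\|y\|_\infty\le R/2$, put $\sigma_i=\operatorname{sgn}y_i$ and

$$M_R(y)=\sum_i\int_0^{|y_i|}\min_q\ \sigma_i\partial_iF(q)\,ds.$$

The minimum is over those $q$ with $q_i=\sigma_iR$ and, for $j\in N_i$,

$$q_j\in T\cup\{\pm R\},\qquad|q_j-[y_j]_s|\le R-s.$$

The choice $q_j=0$ is always admissible. The whole function $M_R$ is determined by at most $2n(2\ell+1)^k$ queries. Integration along $s\mapsto[y]_s$, followed by (2), gives

$$F(y)-F(0)=\sum_i\int_0^{|y_i|}\sigma_i\partial_iF([y]_s)\,ds\le M_R(y). \tag{15}$$

Now let $\delta=x^\star-x$ and $y=([\delta]_{4R}-[\delta]_{2R})/4$. With $\rho=2R+4s$,

$$F([\delta]_{4R})-F([\delta]_{2R})=4\sum_i\int_0^{|y_i|}\sigma_i\partial_iF([\delta]_\rho)\,ds. \tag{16}$$

Fix $i$ and $s<|y_i|$. For $j\in N_i$, let $u_j=s-|[y_j]_s|$. Then $\rho-|[\delta_j]_\rho|\ge4u_j$.

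Unless $0<u_j<h/2$, there is $o_j\in\{0,h,2h,4h,\dots,R\}$ with $u_j\le o_j\le2u_j$. Set $q_j=\pm(R-o_j)$, with the sign of $\delta_j$ (either sign if $\delta_j=0$). Since $o_j\ge u_j$, this choice is admissible. Since $o_j\le2u_j$, we have $|[\delta_j]_\rho-q_j|\le\rho-R$, as in the derivation of (14). By (2), the integrand in (16) is then at least the integrand of $M_R(y)$.

For each $i$, the excluded values of $s$ have measure at most $kh/2$, and on them the two integrands differ by at most $2L$. So (16) is at least $4M_R(y)-4nkLh$.

Sum over the scales, and use $|F([\delta]_{2h})-F(0)|\le2nLh$. If $\Gamma$ is the current gap, some $R$ and some $y$ with $x+y\in X$ satisfy

$$M_R(y)\le-\frac\Gamma{4\ell}+n\big(k+\tfrac12\big)Lh.$$

Minimise $M_R(y)$ over all $R$ and all such $y$ to within $nLh/2$, which needs no further queries, and move to $x+y$. By (15), the new gap is at most $(1-\frac1{4\ell})\Gamma+n(k+1)Lh$. After $4\ell^2$ steps it is at most

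$$2nLe^{-\ell}+4\ell n(k+1)Lh\le\varepsilon.\qquad∎$$

For fixed $k$, Theorem 4 uses as many partial derivatives as polylogarithmically many full gradients. It gives no running-time bound, because $M_R$ need not be convex.

## VI. Conclusions

Given the scaling vector, the convex programs of Zhang and Fu [1] have the complexity of minimum-cost flow, up to polylogarithmic factors. They can be solved in almost-linear time for every dominance ratio, using the components as given. Finding convex components can take exponentially more queries than finding the minimum.

Unlike message-passing, Algorithm 1 needs the scaling vector, and its flow step is global, although its models are built locally. We do not know whether almost-linear time is possible when the scaling vector is unknown, or whether the query bound of Theorem 4 can be matched by a running-time bound.
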